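# From Skew to Sample Size: The Utility–Learnability Tradeoff in Offline Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative approach to offline optimization re-weights the data toward high objective values and fits a diffusion model to the result. Larger weights make the target more useful and harder to learn. This paper determines how much harder. The targets are all distributions on $\mathbb R^d$ with density at most $B$ relative to the Gaussian, observed at a fixed noise level. Polynomial regression learns them in total variation from $d^{O(\log B)}$ examples. We prove that the true sample complexity is $d^{\Theta(\log\log B)}$ for $B$ up to any polynomial in $d$, with no assumption on the objective. The proof repeatedly deconvolves and re-noises the target, and shows that the result has a short description. We deduce a PAC guarantee that is uniform over monotone weight functions and has no unknown approximation term. For Lipschitz objectives we also obtain a statistical–computational gap: nearly matching the top $1/d$ fraction of designs takes $d^{O(\log\log d)}$ examples, but has statistical query complexity $d^{\Omega(\log d)}$.

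## 1 Introduction

In offline optimization, a learner sees examples $(x_i,f(x_i))$, $i\le m$, where the $x_i$ are drawn independently from a distribution $p_{\rm data}$. It must propose new designs with large values of $f$ without evaluating $f$ again. Zhang, Zhou, Shen and Liu (2024) treat this task as distribution modeling. They choose a normalized weight function $w$, form the target
$$q_w(dx)=w(f(x))\,p_{\rm data}(dx),$$
fit a diffusion model $\nu$ to the weighted examples, and judge it by $J(\nu)=\mathbb E_\nu f$.

Their central observation is a *utility–learnability tradeoff*: a skewed weight function gives a better target, but that target may need many more examples. Their PAC bound expresses this through the variance of the weights, the training loss of a given model class, and the Rademacher complexity of that class. It leaves open how complex the class must be for the loss to become small. So the price of skew is not determined. *How many examples does it take to learn a target whose weights are as large as $B$?*

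Some restriction is needed, because an arbitrary $p_{\rm data}$ is itself exponentially hard to learn. We assume that $p_{\rm data}$, although unknown, has bounded density relative to a reference measure, which is Gaussian or uniform on sequences. As is usual for diffusion models, we learn the target at a small positive noise level. The objective is arbitrary.

Two benchmarks are natural. Estimating one bounded average under $q_w$ takes $O(B)$ examples. Learning the whole noisy target by polynomial regression takes $d^{O(\log B)}$, which is to our knowledge the best previous bound. Our results are as follows.

1. **The price of skew.** The sample complexity is $d^{\Theta(\log\log B)}$ for large $B\le{\rm poly}(d)$, and it is at most $(Bd)^{O(\log\log B)}$ for every $B$ (Theorems 1 and 2).
2. **Optimization.** For Lipschitz objectives and $B\ge d$, nearly matching the top $1/B$ fraction of designs takes between $B^{\Omega(1)}$ and $B^{O(\log\log B)}$ examples (Theorem 3).
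3. **Computation.** The same task has statistical query complexity $d^{\Omega(\log B)}$, even with noiseless labels (Theorem 3).

Section 2 collects the tools. Section 3 states the results and proves the deconvolution step. Section 4 describes the learner, Section 5 gives examples, and Section 6 discusses related work. The remaining proofs are in Appendix A.

## 2 Preliminaries

Throughout, $B\ge8$, $\tau=\log B$, $0<t\le1$ and $0<\varepsilon\le1/4$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$. Norms and expectations of functions on $\mathbb R^d$ are taken under $\gamma$ unless marked otherwise. The letters $c,C$ denote positive absolute constants, and ${\rm clip}_I$ is the projection onto the interval $I$.

### 2.1 Early-stopped diffusion

Let $\rho=e^{-t}$. The Ornstein–Uhlenbeck operator is
$$Pg(x)=\mathbb E_{\xi\sim\gamma}\,g\big(\rho x+\sqrt{1-\rho^2}\,\xi\big).$$
It is self-adjoint and multiplies the Hermite component of degree $j$ by $\rho^j$. If $q$ has density $h$ relative to $\gamma$, we write $qP$ for the distribution with density $Ph$. This is the output of an exact reverse diffusion for $q$, stopped at noise level $t$.

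Let $\mathcal Q_B$ be the set of probability measures $q\le B\gamma$. It is preserved by $P$. Let $\mathcal N=\mathcal N(d,B,t,\varepsilon)$ be the smallest size of a subset of
$$\{qP:q\in\mathcal Q_B\}$$
that comes within total variation distance $\varepsilon$ of every member.

If $q\in\mathcal Q_B$, then $\|h\|_2\le\sqrt B$. Truncating $Ph$ at degree $O(\log(B/\varepsilon)/t)$ therefore loses at most $\varepsilon$. This gives the benchmark $d^{O(\log B)}$.

### 2.2 Gaussian inequalities

Hypercontractivity (see O'Donnell, 2014) gives the following bounds for the degree-$j$ Hermite component $H_j$ of a function $H$. For $1<a\le2\le p$,
$$\|H_j\|_2\le(a-1)^{-j/2}\|H\|_a,\qquad \|H_j\|_p\le(p-1)^{j/2}\|H_j\|_2.\tag{1}$$

If $\mathbb Ee^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$, then Jensen's inequality gives $|\mathbb E_qX|\le\sigma\sqrt{2\tau}$ for $q\in\mathcal Q_B$. Let $f$ be $K$-Lipschitz. The hypothesis holds for $f-\mathbb Ef$ with $\sigma=K$. By the rotation argument of Maurey and Pisier (Pisier, 1986), it also holds for $f-Pf$ with $\sigma=K\arccos\rho\le K\sqrt{2t}$. Hence
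$$|J(q)-J(\gamma)|\le K\sqrt{2\tau},\qquad |J(q)-J(qP)|\le2K\sqrt{t\tau}.\tag{2}$$

If $\mu,\nu\in\mathcal Q_B$ are at total variation distance $v$, then $\mu-\nu=v(\mu'-\nu')$ with $\mu',\nu'\in\mathcal Q_{B/v}$. So
$$|J(\mu)-J(\nu)|\le2Kv\sqrt{2\log(B/v)}.\tag{3}$$
The right side is increasing in $v\in(0,1]$.

### 2.3 Local polynomial approximation

On a small enough scale, a noisy density is a low-degree polynomial up to a small *relative* error.

**Lemma 1.** *Let $g:\mathbb R^d\to[1/2,B]$, $z\in\mathbb R^d$, $\kappa>0$, $p\ge2$ and $k\ge1$. Suppose that $\sigma:=\kappa\sqrt{p\tau/t}\le1/100$. Then there are $\mu\in[1/2,B]$ and a polynomial $Q$ of degree at most $k$, with $\|Q\|_2\le2$, such that outside a set of $\gamma$-measure at most $2e^{-p}$,*
$$Q(x)\in[1/2,2],\qquad\big|\log Pg(\kappa x+z)-\log\mu-\log Q(x)\big|\le\sigma^k.$$

The proof is in Appendix A.1. The scale $\kappa$ only has to be polynomially small in $\log B$. This is where the second logarithm in our upper bound comes from.

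## 3 Main Results

We first show that a noisy density can be approximately rebuilt from smoothed logarithms of noisy densities. Let
$$\mathcal H=\{h:\ 1/2\le h\le B,\ \mathbb Eh=1\},\qquad {\rm KL}(a\|b)=\mathbb E[a\log(a/b)].$$

**Proposition 1.** *Let $h,\lambda\in\mathcal H$, and let $s\ge1$ be an integer. Put $g_0=1$ and*
$$g_{j+1}={\rm clip}_{[1/2,B]}\Big(g_j\exp\big\{P\log\lambda-P\log Pg_j+b_j\big\}\Big),\tag{4}$$
*where $b_j\in[-3\tau,3\tau]$ is chosen so that $\mathbb Eg_{j+1}=1$. Then for some $j<s$,*
$${\rm KL}(Ph\|Pg_j)\le{\rm KL}(Ph\|\lambda)+\tau/s.$$

*Proof.* Let $u=\log(\lambda/Pg_j)$ and $\tilde g=g_je^{Pu}$. Since $1/(4B)\le\tilde g\le2B^2$, a suitable $b_j$ exists by continuity. Jensen's inequality and self-adjointness give
$$\mathbb E\tilde g\le\mathbb E[g_jPe^u]=\mathbb E\lambda=1.$$

Write $g=g_{j+1}$. Pointwise we have $(h-g)\log\big(g/(e^{b_j}\tilde g)\big)\ge0$. Indeed, the logarithm is negative only where $g=B$ and positive only where $g=1/2$. As $\mathbb Eh=\mathbb Eg=1$, it follows that
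$$\mathbb E[h\log(g/\tilde g)]\ge\mathbb E[g\log(g/\tilde g)]\ge-\log\mathbb E\tilde g\ge0.$$
Therefore
$$\mathbb E[h\log(g_{j+1}/g_j)]\ge\mathbb E[hPu]={\rm KL}(Ph\|Pg_j)-{\rm KL}(Ph\|\lambda).$$
Summed over $j<s$, the left side equals $\mathbb E[h\log g_s]\le\tau$. ∎

The coefficient of ${\rm KL}(Ph\|\lambda)$ is exactly one, so the errors only add when the step is repeated. Repeating it leads to the main theorem.

**Theorem 1.**

*(i) Let $L=\log\big(\tau/(t\varepsilon)\big)$. For every $d$,*
$$\log\mathcal N\le\exp\Big\{\frac{CL}{t}\Big(\log(Bd)+\frac{L^2}{t}\Big)\Big\}.$$

*(ii) Let $n=\lfloor d/(2\tau)\rfloor$. For every odd $j\ge1$ with $3j^2\le n$ and $e^{2jt}\le\tau/(4096\varepsilon)$,*
$$\log\mathcal N\ge\frac1{128}\binom nj-2.$$

*In particular, fix $t$, $\varepsilon$ and $a$, and let $B\to\infty$ with $B\le d^a$. Then*
$$\log\mathcal N=d^{\,\Theta(t^{-1}\log\log B)},$$
*where the implied constants depend only on $a$.*

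Here is an outline of (i). Start from $\lambda=Ph$ and apply Proposition 1 about $L/t$ times, each time replacing $\lambda$ by the selected $Pg_j$. The final density is still close to $Ph$. Now unroll its definition, and replace each application of $P$ by a finite average. Each application multiplies the input $x$ by $\rho$. At depth $\Theta(L/t)$ the input has shrunk enough for Lemma 1 to apply, and we cut the recursion there.

In logarithmic coordinates, one layer amplifies errors by $O(s)$, which is polylogarithmic in $B$. Polynomials of degree $O(L/t)$ are accurate enough to absorb this amplification. The details are in Appendices A.2 and A.3.

Theorem 1 gives a PAC guarantee for the estimator $\nu_w$ of Section 4.

**Theorem 2.** *Assume that $p_{\rm data}\le B_0\gamma$ with $1\le B_0\le B$, and let $f$ be measurable. Let $\mathcal W$ consist of the nondecreasing functions $w:\mathbb R\to[0,B/B_0]$ with $\mathbb E_{p_{\rm data}}w(f)=1$. Put*
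$$\Delta=B\sqrt{\frac{\log(2\mathcal N^2/\delta)}{2m}},\qquad v=3\varepsilon+2\Delta.$$
*With probability at least $1-\delta$, the following hold simultaneously for all $w\in\mathcal W$. First, $\nu_w\in\mathcal Q_B$ and ${\rm TV}(\nu_w,q_wP)\le v$. Second, if $f$ is $K$-Lipschitz, $|f|\le F$ and $v\le1$, then*
$$J(\nu_w)\ge\underbrace{\frac1m\sum_{i=1}^mw(f(x_i))f(x_i)}_{\text{empirical utility}}-\underbrace{2K\sqrt{t\log B}}_{\text{early stopping}}-\underbrace{\Big(2Kv\sqrt{2\log(B/v)}+3F\Delta\Big)}_{\text{estimation}}.$$

*Conversely, let $n,j$ be as in Theorem 1(ii). A learner that estimates every $q_wP$ within total variation $\varepsilon$, with probability at least $1/2$, needs $m\ge\binom nj/128-3$ examples. This holds even if $p_{\rm data}=\gamma$, $f$ is binary and $w$ is given.*

So in the regime of Theorem 1, the sample complexity is also $d^{\Theta(t^{-1}\log\log B)}$.

For optimization, we compare with the target before any noise is added. Let $p_{\rm data}=\gamma$ and
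$$U_B(f)=\sup_{q\in\mathcal Q_B}J(q).$$
This is the mean value of the top $1/B$ fraction of designs. Call a learner *$\alpha$-optimal* if it outputs $\nu\in\mathcal Q_B$ with
$$\mathbb E\,[U_B(f)-J(\nu)]\le\alpha\sqrt\tau\qquad\text{for every 1-Lipschitz }f.$$
The constraint $\nu\in\mathcal Q_B$ makes the output as diverse as its competitors, and it rules out replaying the data. By (2), the value $\alpha=\sqrt2$ requires no data.

A *statistical query* learner (Kearns, 1998) does not see examples. It submits functions $\phi:\mathbb R^d\times\mathbb R\to[-1,1]$ and receives $\mathbb E\phi(x,f(x))$ up to a given tolerance.

**Theorem 3.** *There is an absolute constant $\alpha_0>0$ such that the following hold whenever $0<\alpha\le\alpha_0$ and $\tau/\alpha^2\le d^{1/4}$. Write $L_\alpha=\log(\tau/\alpha)$.*

*(i) Re-weighting gives an $\alpha$-optimal learner with*
$$\log m\le C\alpha^{-2}L_\alpha\big(\log(Bd)+\alpha^{-2}L_\alpha^2\big).$$

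*(ii) Every $\alpha$-optimal learner needs $m\ge B^{c/\alpha^2}$.*

*(iii) No learner making at most $d^{c\tau/\alpha^2}$ statistical queries of tolerance $d^{-c\tau/\alpha^2}$ is $\alpha$-optimal.*

For fixed $\alpha$ and large $B\ge d$, the exponents in (i) and (ii) differ by a factor $O(\log\log B)$. The proofs of Theorems 2 and 3 are in Appendices A.4 and A.5.

## 4 Algorithm

The learner is a weighted version of the minimum distance estimator of Yatracos (1985). Fix an $\varepsilon$-cover $\mathcal C$ of $\{qP:q\in\mathcal Q_B\}$ of size $\mathcal N$. It does not depend on $f$, $w$ or $p_{\rm data}$. Let $\mathcal A$ consist of $\mathbb R^d$ and the sets $\{d\nu/d\gamma>d\nu'/d\gamma\}$ for distinct $\nu,\nu'\in\mathcal C$. Then $|\mathcal A|\le\mathcal N^2$.

1. Add noise to the examples: $\tilde x_i=\rho x_i+\sqrt{1-\rho^2}\,\xi_i$, with independent $\xi_i\sim\gamma$.
2. Form the weighted measure $\hat\mu_w(A)=\frac1m\sum_iw(f(x_i))\,\mathbf 1\{\tilde x_i\in A\}$.
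3. Return the $\nu_w\in\mathcal C$ that minimizes $\max_{A\in\mathcal A}|\nu(A)-\hat\mu_w(A)|$.

Since Theorem 2 is uniform over $\mathcal W$, the weight function may depend on the data. For Theorem 3(i) we use a threshold weight
$$w(y)=B\,\mathbf 1\{y>y_0\}+b\,\mathbf 1\{y=y_0\},\qquad0\le b\le B,\tag{5}$$
with $y_0$ and $b$ chosen so that the empirical mean of the weights is one.

Step 3 is an exhaustive search. The result concerns sample size, and Theorem 3(iii) gives evidence that a comparable running time is not achievable.

## 5 Examples

### 5.1 A toy example

Let $f(x)=x_1$. Then $U_B(f)=(1+o(1))\sqrt{2\log B}$, which is also the expected value of the best of $B$ random designs. Competing with the best design in a dataset of polynomial size therefore means taking $B$ polynomial in $d$.

For $B=d$, the noisy targets of arbitrary objectives have sample complexity $d^{\Theta(\log\log d)}$. For fixed small $\alpha$, the optimization problem over all Lipschitz objectives is solved with $d^{O(\log\log d)}$ examples, while its statistical query complexity is $d^{\Omega(\log d)}$.

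### 5.2 Sequence design

Many design spaces are discrete. For instance, the Fluorescence training set used by Zhang et al. (2024) is one half of $\{0,1\}^{13}$, so its density relative to the uniform measure is at most $2$.

**Corollary 1.** *Fix a finite alphabet $\Sigma$, a mutation rate $\eta\in(0,1)$ and $\varepsilon$. Consider all distributions on $\Sigma^d$ with density at most $B$ relative to the uniform measure, after each symbol is redrawn uniformly with probability $\eta$. They have an $\varepsilon$-cover in total variation whose logarithmic size is $(Bd)^{O(\log\log B)}$.*

*Proof.* Quantize $\mathbb R$ into $|\Sigma|$ intervals of equal Gaussian measure. Composing the density of $q$ with this quantizer lifts $q$ to some $\tilde q\in\mathcal Q_B$. Quantizing a sample of $\tilde qP$ is the same as passing each symbol of a sample of $q$ through a doubly stochastic matrix $M_t$, and $M_t\to I$ as $t\to0$.

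Let $U$ have all entries $1/|\Sigma|$. For small $t=t(\eta,\Sigma)$, the matrix
$$M_t^{-1}\big((1-\eta)I+\eta U\big)=(1-\eta)M_t^{-1}+\eta U$$
is stochastic. So the mutated distribution is the image of $\tilde qP$ under a fixed Markov kernel. Markov kernels contract total variation, and Theorem 1(i) applies. ∎

The learner of Section 4 and its total variation guarantee carry over, with mutation in place of Gaussian noise.

## 6 Concluding Remarks

We close by comparing the results with earlier work and crediting the tools.

**Distribution modeling *vs*. function modeling.** The benchmark $d^{O(\log B)}$ comes from the low-degree algorithm of Linial, Mansour and Nisan (1993), developed in Gaussian space by Klivans, O'Donnell and Servedio (2008). Bizeul and Klartag (2025) give minimax bounds for Lipschitz regression in $L^2(\gamma)$. Transferring an $L^2$ guarantee to $\mathcal Q_B$ by change of measure loses a factor $\sqrt B$. Higuchi et al. (2026) analyze this kind of shift for single-index rewards, and Lyu et al. (2026) study the learnability of offline optimization through ranking. Theorem 1 needs no model of the objective.

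**Arbitrary targets *vs*. structured targets.** Eldan (2018) decomposes measures of low gradient complexity into simple pieces. Gatmiry, Kelner and Lee (2024) learn Gaussian mixtures through piecewise polynomial scores. Our targets are assumed to have neither structure. The closest idea is due to Trevisan, Tulsiani and Vadhan (2009). They use boosting to simulate any distribution of bounded density against tests of low complexity. Theorem 1 shows that after noise is added, a small model passes *all* tests.

Update (4) is a clipped form of generalized iterative scaling (Darroch and Ratcliff, 1972), a relative of Richardson–Lucy deconvolution, and its entropy analysis is classical. The new step is to repeat the deconvolution and cut the resulting recursion at a scale where it is polynomial.

**Samples *vs*. computation.** Theorem 3(iii) uses the orthogonality method of Blum et al. (1994) and the set systems of Nisan and Wigderson (1994). Pairwise independence was used to handle noiseless real labels by Chen, Gollakota, Klivans and Meka (2022). The result is a lower bound in the statistical query model only. Two gaps remain open. One is the factor $\log\log B$ between parts (i) and (ii) of Theorem 3. The other is the sharpness of Theorem 1(i) when $B$ is superpolynomial in $d$.

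## A Proof of Technical Results

### A.1 Proof of Lemma 1

Put $v^2=\rho^2\kappa^2+1-\rho^2$, $\omega=\rho\kappa/v$, $H(y)=g(vy+\rho z)$ and $\mu=\mathbb EH$. Then
$$R(x):=\frac{Pg(\kappa x+z)}{\mu}=\mathbb E_\xi\frac{H(\omega x+\sqrt{1-\omega^2}\,\xi)}{\mu},\qquad\omega^2\le\frac{\kappa^2}{e^{2t}-1}\le\frac{\kappa^2}{2t}.$$

The function $H/\mu$ has mean one and is at most $2B\le e^{2\tau}$. Hence $\|H/\mu\|_a\le e$ for $a=1+1/(2\tau)$. By (1), the Hermite components of $R$ satisfy
$$\|R_j\|_p\le p^{j/2}\omega^j(2\tau)^{j/2}e\le e\sigma^j.$$

Let $Q=\sum_{j\le k}R_j$. Then $\|Q\|_2\le2$, $\|R-1\|_p\le3\sigma$ and $\|R-Q\|_p\le3\sigma^{k+1}$. By Markov's inequality, outside a set of measure $2e^{-p}$ we have $|R-1|\le0.09$ and $|R-Q|\le0.09\,\sigma^k$. There both $R$ and $Q$ lie in $[0.8,1.2]$, so $|\log R-\log Q|\le\sigma^k$. ∎

### A.2 Proof of Theorem 1(i)

**Step 1: parameters.** Let $A=\tau/(t\varepsilon)=e^L$, so that $A>8$. For a large absolute constant $C_0$, set
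$$\ell=\Big\lceil\frac{C_0L}t\Big\rceil,\qquad s=\Big\lceil\frac{32\ell\tau}{\varepsilon^2}\Big\rceil,\qquad\zeta=\frac{\varepsilon}{64(3s)^\ell},$$
$$p=A^{C_0},\qquad M=\Big\lceil\frac{8B^2p}{\zeta^2}\Big\rceil,\qquad k=\Big\lceil\frac{\log(1/\zeta)}{C_0L}\Big\rceil.$$
We have $\ell\le2C_0A^2$ and $\log(2sM^2)\le CC_0^2A^3$. So we can fix $C_0\ge3$ such that
$$p\ge\ell\log(2sM^2)+\log(24B/\varepsilon).\tag{6}$$
With $C_0$ fixed,
$$\ell,k=O(L/t),\qquad\log s,\log p=O(L),\qquad\log M=O(\tau+L^2/t).\tag{7}$$

Put $\kappa_r=\rho^{2(\ell-r)}$ for $0\le r\le\ell$. Since $\kappa_0\le A^{-2C_0}$,
$$\sigma:=\kappa_0\sqrt{p\tau/t}\le A^{-C_0}\le1/100,\qquad\sigma^k\le\zeta.\tag{8}$$

**Step 2: repeated deconvolution.** Fix $q\in\mathcal Q_B$ and let $h=(1+dq/d\gamma)/2\in\mathcal H$. Put $\lambda_0=Ph$. In round $r=1,\dots,\ell$, run (4) with $\lambda=\lambda_{r-1}$, and call the iterates $g^r_j$. Let $\lambda_r=Pg^r_j$ for the index $j<s$ supplied by Proposition 1. Then ${\rm KL}(Ph\|\lambda_\ell)\le\ell\tau/s$, and Pinsker's inequality gives
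$$\|Ph-\lambda_\ell\|_1\le\varepsilon/4.\tag{9}$$

Define the nested families
$$\mathcal U_r=\{\log Pg^{r'}_j:\ r\le r'\le\ell,\ j<s\}\quad(r\ge1),\qquad\mathcal U_0=\mathcal U_1\cup\{\log Ph\}.$$
Then $\log\lambda_r\in\mathcal U_r$. Every member of $\mathcal U_0$ has the form $\log Pg$ with $g\in\mathcal H$.

A *gate* is a map $G:\mathbb R^s\to[-\log2,\tau]$ of the form $G(v_1,\dots,v_s)=z_j$, where $j<s$, $z_0=0$ and
$$z_{i+1}={\rm clip}_{[-\log2,\tau]}(z_i+v_1-v_{i+2}+b_i),\qquad|b_i|\le3\tau.$$
In the sup norm, a gate is $2s$-Lipschitz in its inputs and $s$-Lipschitz in its offsets $b_i$.

Taking logarithms in (4) shows that every $u\in\mathcal U_r$ with $r\ge1$ satisfies an exact identity
$$u=\log P\exp G(Pu_1,\dots,Pu_s),\qquad u_1,\dots,u_s\in\mathcal U_{r-1}.\tag{10}$$
Indeed, for $u=\log Pg_j^{r'}$, take $u_1=\log\lambda_{r'-1}$ and $u_{i+2}=\log Pg_i^{r'}$. All of these lie in $\mathcal U_{r-1}$ because $r'\ge r$.

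**Step 3: a finite class of networks.** Let $\mathcal Z=\zeta\mathbb Z\cap[-3\tau,3\tau]$, and let $\mathcal G$ be the set of gates with offsets in $\mathcal Z$. Fix a minimal $\zeta e^{-p}$-net, in $L^2(\gamma)$, of the polynomials of degree at most $k$ and norm at most $2$. Let $\mathcal F_0$ consist of the functions
$$b+\log{\rm clip}_{[1/2,2]}Q$$
with $b\in\mathcal Z$ and $Q$ in this net. For $r\ge1$, let $\mathcal F_r$ consist of the functions
$$\log\frac1M\sum_{a=1}^M\exp G\Big(\frac1M\sum_{b=1}^M\psi_{ab1},\ \dots,\ \frac1M\sum_{b=1}^M\psi_{abs}\Big),\tag{11}$$
with $G\in\mathcal G$ and $\psi_{abi}\in\mathcal F_{r-1}$. These classes do not depend on $q$.

Counting parameters gives
$$\log|\mathcal G|\le s\log(7s\tau/\zeta),\qquad\log|\mathcal F_0|\le(d+1)^k\log(5e^p/\zeta)+\log(7\tau/\zeta),$$
and $\log|\mathcal F_r|\le\log|\mathcal G|+sM^2\log|\mathcal F_{r-1}|$. By (7),
$$\log|\mathcal F_\ell|\le(2sM^2)^\ell\big(\log|\mathcal G|+\log|\mathcal F_0|\big)\le\exp\Big\{\frac{CL}t\Big(\log(Bd)+\frac{L^2}t\Big)\Big\}.\tag{12}$$

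**Step 4: unrolling.** Put $e_r=4\zeta(3s)^r$ and $\eta_r=3(2sM^2)^re^{-p}$. We claim that for every $r\le\ell$, every $u\in\mathcal U_r$ and every $z\in\mathbb R^d$, some $\psi\in\mathcal F_r$ satisfies
$$\gamma\{x:\ |u(\kappa_rx+z)-\psi(x)|>e_r\}\le\eta_r.\tag{13}$$

For $r=0$, Lemma 1 and (8) give error $\zeta$ outside a set of measure $2e^{-p}$. Rounding $\log\mu$ adds at most $\zeta$. By Chebyshev's inequality, moving $Q$ to the net adds at most $2\zeta$ outside a further set of measure $e^{-2p}$. This proves (13) for $r=0$.

Let $r\ge1$ and write $u$ as in (10). Draw independent standard Gaussian vectors $y_1,\dots,y_M$ and $y'_1,\dots,y'_M$, and set
$$X=\kappa_rx+z,\qquad X_a=\rho X+\sqrt{1-\rho^2}\,y_a,\qquad X_{ab}=\rho X_a+\sqrt{1-\rho^2}\,y'_b.$$
For each fixed $x$, Hoeffding's inequality and the choice of $M$ show that the following hold for all $a$ and $i$, except with probability $2(sM+1)e^{-p}$:
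$$\Big|\frac1M\sum_{a'}e^{G(Pu_1(X_{a'}),\dots,Pu_s(X_{a'}))}-e^{u(X)}\Big|\le\frac\zeta4,\qquad\Big|\frac1M\sum_bu_i(X_{ab})-Pu_i(X_a)\Big|\le\zeta.$$
Both terms in the first difference are at least $1/2$, so their logarithms differ by at most $\zeta$. By Fubini's theorem we can fix the $y_a$ and $y'_b$ so that these bounds fail on a set of $x$ of measure at most $2(sM+1)e^{-p}$.

Now $X_{ab}=\kappa_{r-1}x+z_{ab}$ for fixed vectors $z_{ab}$. The induction hypothesis gives an approximation $\psi_{abi}\in\mathcal F_{r-1}$ to each function $x\mapsto u_i(X_{ab})$. Round the offsets of $G$ to $\mathcal Z$, and define $\psi$ by (11).

Averages and logarithms of averages of exponentials are 1-Lipschitz in the sup norm. Hence the total error is at most
$$\zeta+s\zeta+2s(\zeta+e_{r-1})\le e_r,$$
outside a set of measure at most $2(sM+1)e^{-p}+sM^2\eta_{r-1}\le\eta_r$. This proves (13).

**Step 5: conclusion.** Apply (13) with $r=\ell$, $u=\log\lambda_\ell$ and $z=0$. Here $\kappa_\ell=1$ and $e_\ell=\varepsilon/16$, while (6) gives $\eta_\ell\le\varepsilon/(8B)$. Both $\lambda_\ell$ and $e^\psi$ take values in $[1/2,B]$, so
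$$\|\lambda_\ell-e^\psi\|_1\le(e^{\varepsilon/16}-1)+B\eta_\ell\le\varepsilon/4.$$
By (9), the density $2Ph-1$ of $qP$ is within $\varepsilon$ of $2e^\psi-1$ in $L^1(\gamma)$. Two targets assigned the same $\psi$ are therefore within $\varepsilon$ in total variation. Choosing one target for each $\psi$ that occurs gives $\mathcal N\le|\mathcal F_\ell|$, and (12) completes the proof. ∎

### A.3 Proof of Theorem 1(ii)

Let $D=\binom nj$. For a vector $a\in\{\pm1\}^D$ indexed by the $j$-subsets $S$ of $[n]$, put
$$g_a(x)=D^{-1/2}\sum_Sa_S\prod_{i\in S}x_i,\qquad x\in\mathbb R^n.$$
Then $\|g_a\|_2=1$ and $Pg_a=\rho^jg_a$. Since $j$ is odd, $h_a=1+{\rm sign}\,g_a$ is a density, and $h_a\le2$.

Let $a$ be uniform, and let $S,S'$ be independent uniform $j$-subsets. Comparing with sampling with replacement gives
$$\mathbb E_a\|g_a\|_4^4\le3\,\mathbb E\,3^{|S\cap S'|}\le3(1+2j/n)^j\le6.$$
Hölder's inequality then gives $\mathbb E_a\|g_a\|_1\ge6^{-1/2}$. Since $\|g_a\|_1\le1$, we have $\|g_a\|_1\ge1/4$ with probability at least $1/5$.

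For fixed $b$, the inequalities of Bessel and Hoeffding give
$$\Pr_a\{\langle g_a,{\rm sign}\,g_b\rangle>1/8\}\le e^{-D/128}.$$
We can therefore choose greedily a sequence of at least $e^{D/128}/5$ vectors such that $\langle g_a,h_a-h_b\rangle\ge1/8$ whenever $b$ precedes $a$. For such a pair, $\|Ph_a-Ph_b\|_2\ge\rho^j/8$. Both densities are at most $2$, so
$$\mathbb E\sqrt{Ph_a\,Ph_b}\le1-\rho^{2j}/1024.$$

Let $r=\lfloor\log_2B\rfloor$, so that $\tau\le r\le2\tau$. Let $q_a$ have independent factors $h_a\gamma$ on $r$ disjoint groups of $n$ coordinates, and be Gaussian on the remaining coordinates. Then $q_a\in\mathcal Q_B$. The Hellinger affinity is multiplicative, so
$${\rm TV}(q_aP,q_bP)\ge1-e^{-r\rho^{2j}/1024}\ge1-e^{-4\varepsilon}>2\varepsilon.$$
Hence $\mathcal N\ge e^{D/128}/5$, which proves (ii).

For the last assertion of the theorem, take $j=(1+o(1))\log\tau/(2t)$ and use $\binom nj\ge(n/j)^j$. The matching upper bound is (i), since $L=(1+o(1))\log\tau$ and $L^2/t=o(\log d)$. ∎

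### A.4 Proof of Theorem 2

For $A\in\mathcal A$, apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) to the variable that equals $f(x)$ if $\tilde x\in A$ and $-\infty$ otherwise. Then take a union bound over $\mathcal A$. With probability at least $1-\delta$, the empirical and true probabilities of $\{f(x)\in I,\ \tilde x\in A\}$ differ by at most $\Delta/B$, for every $A\in\mathcal A$ and every upper half-line $I$, including $I=\mathbb R$.

A nondecreasing $w$ with values in $[0,B]$ equals $\int_0^B\mathbf 1\{w>u\}\,du$, an integral of indicators of such half-lines. So on this event,
$$\max_{A\in\mathcal A}|\hat\mu_w(A)-q_wP(A)|\le\Delta\qquad\text{for all }w\in\mathcal W.\tag{14}$$

Since $q_w\in\mathcal Q_B$, some $\nu^*\in\mathcal C$ is within $\varepsilon$ of $q_wP$. By the definitions of $\mathcal A$ and $\nu_w$,
$${\rm TV}(\nu_w,\nu^*)\le2\max_{A\in\mathcal A}|\nu^*(A)-\hat\mu_w(A)|\le2(\varepsilon+\Delta).$$
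This proves the total variation bound.

The function $y\mapsto w(y)y$ has variation at most $3BF$ on $[-F,F]$. Using $A=\mathbb R^d$ and integrating by parts, we find that the empirical utility is within $3F\Delta$ of $J(q_w)$. Inequalities (2) and (3) now give the bound on $J(\nu_w)$.

For the converse, use the family of Appendix A.3. Let $f_a$ be the indicator that $g_a>0$ on all $r$ groups, and let $w(y)=2^r\mathbf 1\{y\ge1\}$. The target is then $q_a$, and an estimate within $\varepsilon$ of $q_aP$ identifies $a$. Given the inputs and its own randomness, a learner has at most $2^m$ possible outputs. For $a$ uniform in the family, it succeeds with probability at most $5\cdot2^me^{-D/128}$. This is at least $1/2$ only if $m\ge D/128-3$. ∎

### A.5 Proof of Theorem 3

**Part (i).** The supremum $U_B(f)$ is attained by $q_{w^*}$ for a normalized weight $w^*$ of the form (5). Let $\hat w$ be the empirically normalized weight of that form. Any two weights of the form (5) are pointwise comparable. So on the event (14), for every set $A$,
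$$|\hat\mu_{\hat w}(A)-\hat\mu_{w^*}(A)|\le|1-\hat\mu_{w^*}(\mathbb R^d)|\le\Delta.$$
The argument of Appendix A.4 gives ${\rm TV}(\nu_{\hat w},q_{w^*}P)\le v:=3\varepsilon+4\Delta$. By (2) and (3), the expected regret is at most
$$2\sqrt{t\tau}+2v\sqrt{2\log(B/v)}+2\delta\sqrt{2\tau}.$$
Take $t=\alpha^2/16$ and $\varepsilon=\delta=c\alpha^2$, and take $m$ large enough that $\Delta\le c\alpha^2$. The regret is then at most $\alpha\sqrt\tau$, and Theorem 1(i) gives the stated bound on $m$.

**Setup for the lower bounds.** Let $r$ be a multiple of $6$ between $c_1\tau/(2\alpha^2)$ and $c_1\tau/\alpha^2$, where $c_1<1$ is a small absolute constant. Choosing $\alpha_0$ small makes $r/\tau$ larger than any required constant. Also $d\ge r^4$. In both parts we prove a regret bound $c\tau/\sqrt r$ with $c$ independent of $c_1$. This exceeds $\alpha\sqrt\tau$ when $c_1$ is small.

Give $\mathbb T^r=\mathbb R^r/\mathbb Z^r$ its Euclidean metric. The Gaussian distribution function $\Phi$, applied to each coordinate, is $1/2$-Lipschitz and maps the Gaussian measure to the uniform measure on $\mathbb T^r$.

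**Part (ii).** By the Gilbert–Varshamov bound, there is a binary linear code of length $r$ with at least $2^{r/2}$ words and minimum distance at least $r/10$. Scaled by $1/2$, it is a finite subgroup of $\mathbb T^r$. Its Voronoi cells are congruent, and each has measure at most $2^{-r/2}$.

Give the cells independent uniform signs. For $u\in\mathbb T^r$, multiply the sign of its cell by the distance from $u$ to the union of the other cells. This function is 1-Lipschitz and bounded by $\sqrt r$. Let $f$ be its composition with $\Phi(x_1,\dots,x_r)$.

Lift the subgroup to a lattice in $\mathbb R^r$ with Voronoi cell $V$, and let $\lambda=B^{-1/(4r)}$. For each lattice vector $v$, the distance from $\lambda V$ to $V+v$ is at least $(1-\lambda)|v|/2$. Vectors $v$ that lead to a different cell of the torus have $|v|\ge\sqrt{r/40}$. So $|f|\ge c\tau/\sqrt r$ on a fraction $B^{-1/4}$ of each cell.

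By Chebyshev's inequality, at least a quarter of the cells are positive, except with probability $4\cdot2^{-r/2}$. Since $B^{-1/4}/4\ge1/B$, we then have $U_B(f)\ge c\tau/\sqrt r$.

The data reveal at most $m$ signs, and the other signs remain uniform. For an output $\nu\in\mathcal Q_B$, the expectation of $J(\nu)$ is thus at most $\sqrt r\,Bm\,2^{-r/2}$. If $m\le2^{r/4}$, the expected regret is at least $c\tau/\sqrt r$. This proves (ii).

**Part (iii).** We first construct a function of $r$ variables whose value is independent of every small set of them. Gallager (1963) proved that for an absolute $\beta>0$ and all large multiples $r$ of $6$, there is a matrix $G\in\{0,1\}^{r\times r/2}$ with the following properties. It has three ones in each row and six in each column. Any set of at most $\beta r$ rows is linearly independent over $\mathbb F_2$, and hence over $\mathbb R$. In particular $\|G\|_{\rm op}\le\sqrt{18}$.

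Let $\mathcal K$ be the closed subgroup $G\mathbb R^{r/2}$ of $\mathbb T^r$, and let $R(u)={\rm dist}(u,\mathcal K)\le\sqrt r$. For uniform $u$, this function has three properties.

(a) *$R(u)$ is independent of $u_I$ whenever $|I|\le\beta r$.* The function $R$ is invariant under translation by $\mathcal K$, and $\mathcal K$ projects onto $\mathbb T^I$.

(b) *$\mathbb ER\ge c\sqrt r$.* Divide $[0,1)^{r/2}$ into $N^{r/2}$ cubes of side $1/N$. Their images under $G$ cover $\mathcal K$ and have diameter at most $3\sqrt r/N$. So $\{R\le\sqrt r/N\}$ is covered by $N^{r/2}$ balls of radius $4\sqrt r/N$. Each ball has volume at most $(17/N)^r$. For $N=34^2$ the total volume is at most $1/2$.

(c) *On some set of measure $1/B$, the mean of $R$ is at most $\mathbb ER-c\tau/\sqrt r$.* The quotient $\mathbb T^r/\mathcal K$ is a flat torus of some dimension $r'\in[r/2,r]$. Thus $R=|W|$, where $W$ is uniform on the Voronoi cell $V'$ of its lattice. The event $W\in B^{-1/r'}V'$ has probability $1/B$, and the conditional mean of $R$ on it is $B^{-1/r'}\mathbb ER$. Now use (b).

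*The hard objectives.* Choose a prime $\pi\in[d/(2r),d/r]$ and identify $[r]\times\mathbb F_\pi$ with a set of coordinates. The graphs over $[r]$ of the polynomials of degree at most $\beta r$ form a family $\mathcal S$ of $r$-sets. Their pairwise intersections have size at most $\beta r$, and $|\mathcal S|\ge d^{\beta r/2}$. Put
$$f_S(x)=-R(\Phi(x_S)),\qquad f(x)=f_S(x)+\frac2d\,{\rm dist}\big(\langle b,x\rangle+b_0,\mathbb Z\big).$$
Here $S$ is uniform in $\mathcal S$, $b\sim\gamma$, and $b_0$ is uniform on $[0,1]$, all independent. The function $f$ is 1-Lipschitz when $|b|\le d/4$.

*The last term acts as label noise.* Let $\mathsf P_S$ be the law of $(x,f_S(x)+U/d)$, where $U$ is uniform on $[0,1]$. Fix $S$ and a query $\phi$. Over $(b,b_0)$, the value $\mathbb E_x\phi(x,f(x))$ has mean $\mathsf P_S\phi$ and variance at most $Ce^{-cd}$. Indeed, independent $x,x'$ satisfy $|x-x'|^2\ge d$ except with probability $e^{-cd}$. In that case the pair $(\langle b,x\rangle+b_0,\langle b,x'\rangle+b_0)$ is within $Ce^{-cd}$ of uniform modulo $1$ in total variation.

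*Orthogonality.* Let $\mathsf P_0$ be the product of the two marginals of $\mathsf P_S$. It does not depend on $S$. Put $\Lambda_S=d\mathsf P_S/d\mathsf P_0$. The label has conditional density at most $d$, and its range has length at most $\sqrt r+1$. Hence $\mathsf P_0\Lambda_S^2\le d^2$.

For $S\ne S'$, condition on $x_{S\cap S'}$ and the label. Under $\mathsf P_0$, the variables $\Lambda_S$ and $\Lambda_{S'}$ are then independent, and each has mean one by (a). So the functions $\Lambda_S-1$ are orthogonal, and Bessel's inequality gives
$$\sum_{S\in\mathcal S}(\mathsf P_S\phi-\mathsf P_0\phi)^2\le d^2.$$

*The oracle.* Suppose that the learner makes at most $T=d^{\beta r/10}$ queries of tolerance $1/T$. Fix its randomness, and answer each query by $\mathsf P_0\phi$. The queries and the output $\nu\in\mathcal Q_B$ are then fixed. By Chebyshev's inequality, the probability that some answer is invalid, or that $|b|>d/4$, is at most
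$$4T^3\big(d^2/|\mathcal S|+Ce^{-cd}\big)+e^{-cd}\le1/2.$$

By (a), the centered functions $f_S$ are also orthogonal, and each has variance at most $r$. Since $\|d\nu/d\gamma\|_2^2\le B$, the average of $|\mathbb E_\nu f_S-\mathbb Ef_S|$ over $S$ is at most $\sqrt{Br/|\mathcal S|}\le1/d$. By (c), $U_B(f_S)\ge\mathbb Ef_S+c\tau/\sqrt r$. Finally, $0\le f-f_S\le1/d$.

The valid instances therefore contribute expected regret at least $c\tau/(2\sqrt r)-2/d$. Since $d\ge r^4$, this is at least $c\tau/(4\sqrt r)$. Averaging over the learner's randomness gives a 1-Lipschitz objective with this expected regret, which proves (iii). ∎
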